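# Transmission Rate and Schedule Drift of Overdamped Event-Triggered UAV Coordination under Small Disturbances: A Classification of Digraph Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the event-triggered time-coordination algorithm of Kang, Kaminer, Cichella, and Hovakimyan under a persistent disturbance of small relative size $\varepsilon$. We determine the order of the worst-case long-run transmission rate and of the worst-case drift from the mission schedule. The threshold is constant, the network is a fixed digraph with a directed spanning tree, and the gains satisfy $b^2\ge 4ad_{\max}$, where $d_{\max}$ is the largest in-degree. Exactly three behaviors occur. With a leader, both quantities are of order $\varepsilon$. Without a leader, they are of order $1/\ln(1/\varepsilon)$ and $\varepsilon/\ln(1/\varepsilon)$ if the root component has a strong circular 2-coloring. If it has none, the fleet transmits only finitely many times and stays within a bounded distance of its schedule. A bidirectional network belongs to the last class exactly when it is not bipartite. For digraphs, membership is coNP-complete.

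## I. INTRODUCTION

Coordinated path following allows a fleet of UAVs to keep a common schedule while flying separate paths. Each vehicle carries a virtual time, which it steers toward those of its neighbors while tracking a desired pace [3]. When bandwidth is scarce or emissions can be detected, the virtual times should be exchanged as rarely as possible. Event-triggered communication (ETC) was developed for such situations [4], [5].

Kang, Kaminer, Cichella, and Hovakimyan proposed an ETC algorithm for time coordination over digraphs [1], [2]. A UAV transmits only when its neighbors' prediction of its virtual time is wrong by a threshold $h$. They proved that the coordination error is ultimately bounded and that inter-event times are bounded from below. They also observed that events become rarer once the fleet is coordinated.

A minimum inter-event time is the usual guarantee on traffic in ETC [4]–[6]. The one in [1] stays bounded as the disturbance vanishes, so it does not explain this observation. Stronger conclusions are known for protocols designed to come to rest. Ternary controllers with a dead zone stop moving in finite time on undirected graphs [7], even under small noise [8], although the agents keep polling each other. Quantized averaging can be equipped with a rule that ends transmissions [9]. The controller of [1] has neither a dead zone nor a stopping rule, and it is permanently driven by the path-following error. This raises a question: on which networks can an arbitrarily small error keep the fleet transmitting, or carry it off schedule?

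This paper answers the question for every fixed digraph with a directed spanning tree, assuming a constant threshold and gains with $b^2\ge4ad_{\max}$. In the worst case over disturbances of sufficiently small relative size $\varepsilon$, the orders are as follows.

| Root component | Transmission rate | Schedule drift |
|---|---|---|
| a single leader | $\varepsilon$ | $\varepsilon$ |
| no leader, has a strong circular 2-coloring | $1/\ln(1/\varepsilon)$ | $\varepsilon/\ln(1/\varepsilon)$ |
| has no such coloring | $0$ (finitely many events) | $0$ (bounded deviation) |

With continuous communication, a drift of $\varepsilon$ is possible on every network. On leaderless networks, ETC therefore keeps the long-run schedule better than continuous communication does. We also show that one local feedback term at one root moves any network into the last row, provided the gain condition is retained, and that the constant $4$ in that condition cannot be lowered.

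Several ingredients have precedents. Circular colorings of digraphs are due to Bokal et al. [10], and Feder, Hell, and Mohar proved NP-completeness for their weak variant [16]. Rewriting second-order consensus with stochastic matrices is a standard device [12]. Asynchronous products of such matrices are studied in [14]. Periodic pairs of disjoint sets appear as the obstruction to consensus in [13], and Yeh related circular colorings to periodic schedules [15]. To our knowledge, the classification above is new.

Section II collects the tools, and Section III states the model and the problem. Section IV proves the classification. Section V gives examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Graph Theory

Let $\mathcal D$ be a digraph on $\{1,\dots,n\}$ with weights $\mathcal A_{ij}\ge0$. Node $i$ *hears* node $j$ if $\mathcal A_{ij}>0$. Write $\mathcal N_i=\{j:\mathcal A_{ij}>0\}$, $d_i=\sum_j\mathcal A_{ij}$, and $d_{\max}=\max_id_i$. Loops are allowed. The networks of [1] are those with unit weights and no loops.

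A *root* is a node whose information can reach every node. If $\mathcal D$ has a directed spanning tree, the set $\mathcal R$ of roots is nonempty and strongly connected, and $\mathcal N_i\subset\mathcal R$ for $i\in\mathcal R$. A node with $d_i=0$ is called a *leader*. It is then the only root.

**Definition 1.** The digraph $\mathcal D$ is *colorable* if there are real numbers $\phi_i$, $i\in\mathcal R$, such that
$$\phi_i-\phi_j\in(0,1]+2\mathbb Z\qquad\text{for all } i\in\mathcal R,\ j\in\mathcal N_i. \tag{1}$$

In words, the roots are placed on a circle so that each is ahead of every node it hears, by at most half a turn. This is a strong circular 2-coloring of the root component [10], [11].

### B. Stochastic Matrices

The *spread* of a vector is $\operatorname{sp}X=\max_lX_l-\min_lX_l$. We use two standard facts.

**(F1)** A row-stochastic matrix $\Phi$ increases neither the spread nor the maximum norm. If any two rows of $\Phi$ have a common column in which both entries are at least $\kappa$, then $\operatorname{sp}(\Phi X)\le(1-\kappa)\operatorname{sp}X$ [17].

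**(F2)** If $L$ is the Laplacian of a weighted digraph with a directed spanning tree, then $\operatorname{sp}(\mathrm e^{-Lt}X)\le C\mathrm e^{-\lambda t}\operatorname{sp}X$ for some $C,\lambda>0$ [18].

## III. TIME-COORDINATED PATH-FOLLOWING FRAMEWORK

### A. Path Following of a Single UAV

The $i$th UAV tracks the point $p_{d,i}(\gamma_i(t))$ of its desired trajectory, where $\gamma_i$ is its virtual time. Since long-run behavior is at issue, we take the trajectories to be defined for all virtual times, as on a patrol route.

The stacked path-following errors satisfy $\|e_{PF}(t)\|\le\rho$. They enter the coordination law through
$$\bar\alpha_i=k_{PF}\frac{\dot p_{d,i}(\gamma_i)^\top e_{PF,i}}{\|\dot p_{d,i}(\gamma_i)\|+\eta},\qquad k_{PF},\eta>0 .$$
We treat $\bar\alpha_i$ as an arbitrary measurable signal with $|\bar\alpha_i|\le k_{PF}\rho$.

*Remark 1.* If the desired speeds are bounded away from zero, along-track errors with $\|e_{PF}\|\le\rho$ produce every signal bounded by a fixed multiple of $\rho$. The orders below are then unchanged if the worst case is taken over $e_{PF}$. As in the theorem of [1], only the bound on $e_{PF}$ is assumed. We do not claim that a particular autopilot generates the worst signal.

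### B. Time Coordination of Multiple UAVs

Let $\gamma_d$ be the mission schedule, with bounded pace $\dot\gamma_d$. The controller and the estimator of [1] are
$$\ddot\gamma_i=-b(\dot\gamma_i-\dot\gamma_d)-a\sum_j\mathcal A_{ij}(\gamma_i-\hat\gamma_j)+\bar\alpha_i,\qquad \ddot{\hat\gamma}_i=-b(\dot{\hat\gamma}_i-\dot\gamma_d), \tag{2}$$
with $a,b>0$. When $|\hat\gamma_i-\gamma_i|$ reaches $h$, UAV $i$ has an *event*: it transmits, and $(\hat\gamma_i,\dot{\hat\gamma}_i)$ is reset to $(\gamma_i,\dot\gamma_i)$. The estimates are exact at $t=0$ and are right-continuous.

**Assumption 1.** The network is fixed, has no delays, and contains a directed spanning tree.

**Assumption 2.** The threshold $h>0$ is constant.

**Assumption 3.** The gains satisfy $b^2\ge4ad_{\max}$.

*Remark 2.* The simulation in [1] uses a constant threshold. Assumption 3 says that no UAV's own loop is underdamped. It holds for large $b$ with $a/b$ fixed, which is how the gains are chosen in the proof in [1].

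To normalize (2), let $\gamma_*$ solve $\ddot\gamma_*=-b(\dot\gamma_*-\dot\gamma_d)$ with the initial value and slope of $\gamma_d$. Then $\gamma_*-\gamma_d=(\dot\gamma_*(0)-\dot\gamma_*)/b$ is bounded. From now on, measure time in units of $1/b$, and put
$$x_i=\frac{\gamma_i-\gamma_*}{h},\quad \hat x_i=\frac{\hat\gamma_i-\gamma_*}{h},\quad k_i=\frac{ad_i}{b^2}\le\frac14,\quad \varepsilon=\frac{k_{PF}\rho}{b^2h}.$$
Let $P_{ij}=\mathcal A_{ij}/d_i$, with a zero row for a leader, and let $w_i=\sum_jP_{ij}\hat x_j$. Then
$$\ddot x_i+\dot x_i=u_i\triangleq k_i(w_i-x_i)+f_i,\qquad \ddot{\hat x}_i+\dot{\hat x}_i=0,\qquad |f_i|\le\varepsilon. \tag{3}$$
The error $e_i=\hat x_i-x_i$ satisfies $|e_i|\le1$, with equality just before each event of UAV $i$. Moreover,
$$\ddot e_i+\dot e_i=-u_i,\qquad e_i=\dot e_i=0\ \text{ at } t=0 \text{ and at each event of UAV } i. \tag{4}$$
The events used in our lower bounds reach the threshold with nonzero slope, so it does not matter whether the trigger inequality is strict.

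*Problem (Residual Communication and Drift).* Let $N(t)$ be the number of events of the fleet in $(0,t]$. Determine, for small $\varepsilon$, the orders of
$$\nu(\varepsilon)=\sup\,\limsup_{t\to\infty}\frac{N(t)}t,\qquad \Gamma(\varepsilon)=\sup\,\limsup_{t\to\infty}\frac{\max_i|x_i(t)|}t,$$
where the suprema run over all initial states and all disturbances with $|f_i|\le\varepsilon$.

In physical units, $b\nu$ is the number of transmissions per second and $bh\Gamma$ is the error in the mean pace.

## IV. MAIN RESULT

Assumptions 1–3 hold throughout this section, and $\varepsilon\le1$. The letters $C,c,\lambda$ denote positive constants that may change from line to line. All constants, including the smallness required of $\varepsilon$, depend only on $\mathcal D$ and $a/b^2$.

Introduce $z_i=x_i+2\dot x_i$ and $\hat z_i=\hat x_i+2\dot{\hat x}_i$. Then (3) becomes
$$\begin{aligned}
\dot x_i&=\tfrac12(z_i-x_i), & \dot z_i&=(\tfrac12-2k_i)(x_i-z_i)+2k_i(w_i-z_i)+2f_i,\\
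\dot{\hat x}_i&=\tfrac12(\hat z_i-\hat x_i), & \dot{\hat z}_i&=\tfrac12(\hat x_i-\hat z_i).
\end{aligned}\tag{5}$$
Let $X=(x,z,\hat x,\hat z)$ and $\Delta_0=\operatorname{sp}X(0)$. The system matrix $G$ of (5) has zero row sums, and $G+\frac12I$ is nonnegative because $k_i\le\frac14$. An event copies $(x_i,z_i)$ into $(\hat x_i,\hat z_i)$. Once the event times of a solution are fixed, the system is therefore linear, and its transition matrix $\Phi(t,s)$ is row-stochastic.

For $k_i>0$, let $S_i$ solve $\ddot S_i+\dot S_i+k_iS_i=k_i$ from rest at $t=0$, with $S_i=0$ for $t<0$. The characteristic roots are real and negative. Hence $S_i$ increases strictly to $1$ on $[0,\infty)$, and
$$1-S_i(t)+\dot S_i(t)\le C\mathrm e^{-\lambda t}. \tag{6}$$

Suppose there is no leader and $(s,t]$ contains $m$ events. Then
$$\|X(t)-\Phi(t,s)X(s)\|_\infty\le C\varepsilon(m+1). \tag{7}$$
Indeed, the disturbance acting on one event-free interval drives only the exponentially stable pairs $(x_i,z_i)$ during that interval. It contributes at most $C\varepsilon$, however long the interval is, and (F1) prevents later amplification. The roots form an autonomous subsystem, so (7) also holds for the root coordinates, with $m$ counting root events only.

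The first lemma disposes of the transient.

**Lemma 1.** There is a constant $\tau_0>0$, and for each solution a time $t_0$, such that:

- $N(t_0)\le C(1+\sqrt{\Delta_0})$;
- $\operatorname{sp}X(t)\le C$ for $t\ge t_0$;
- after $t_0$, the events of any one UAV are at least $\tau_0$ apart.

*Proof.* Substitute $\hat x_j=x_j+e_j$ in the first line of (5). This gives a Laplacian system for $(x,z)$ whose input is bounded by $3$. In its digraph, $x_i$ hears $z_i$, and $z_i$ hears $x_j$ for $j\in\mathcal N_i$. It therefore has a directed spanning tree. By (F2),
$$\operatorname{sp}(x,z)\le\beta(t)\triangleq C(1+\Delta_0\mathrm e^{-\lambda t}),$$
where we may take $\lambda<1$. After enlarging $C$, the same bound holds for $|u_i|$, then for $|\dot e_i|$ by (4), and hence for $\operatorname{sp}X$.

If $t<t'$ are consecutive events of one UAV, (4) gives $1\le\beta(t)(t'-t)^2/2$. Each UAV thus has at most $1+\sqrt{\beta(m)}$ events in $[m,m+1]$. Take $t_0=\lambda^{-1}\ln(1+\Delta_0)$ and sum over the integers $0\le m\le t_0$ to obtain the first claim. The other two follow because $\beta\le2C$ after $t_0$. ∎

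Next, we show that one silent root silences the whole fleet.

**Lemma 2.** For small $\varepsilon$, there is an integer constant $K_0$ with the following property. If $s\ge t_0$ and some root has no event in $(s,t)$, then the fleet has at most $K_0$ events in $(s,t)$.

*Proof.* Call the root $r$, and fix $t'\in(s,t)$. Let $V_i<\infty$ be the total variation of $\hat x_i$ on $[s,t']$, and let $N_i$ be the number of events of UAV $i$ in $(s,t']$. Each event is a unit jump of $\hat x_i$, so $N_i\le V_i$. Also $V_r\le|\dot{\hat x}_r(s)|\le C$.

Let $i\ne r$, so that $k_i>0$. Freeze the event times of UAV $i$. By linearity, its state is the sum of three responses. Within each case below, $x_i,\hat x_i,u_i,e_i$ refer to that response.

(a) *Actual state at $s$, constant input $w_i(s)$, no disturbance.* By Lemma 1, $u_i$ and $\dot x_i$ are bounded by $C$ times a decaying exponential. Resets only decrease $|\dot e_i|$, so
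$$\textstyle\int|\dot e_i|\le|\dot e_i(s)|+\int|u_i|\le C.$$
The jumps of $e_i$ total at most $|e_i(s)|+\int|\dot e_i|$. Thus $\hat x_i=x_i+e_i$ has variation at most $C$.

(b) *Zero state, zero input, disturbance $f_i$.* Here $|x_i|+|\dot x_i|\le C\varepsilon$. The estimate vanishes until the first event. Afterwards it is monotone between events and bounded by $C\varepsilon$. Its variation is at most $C\varepsilon N_i$.

(c) *Zero state, input $w_i-w_i(s)$, no disturbance.* Consider first a unit step applied at an arbitrary time. Then $x_i$ is a translate of $S_i$, so $\dot x_i\ge0$ and $u_i\ge0$. By (4), $e_i\le0$. Hence $\hat x_i$ has nonnegative slope, jumps only upward, and stays below $1$. Its variation is at most $1$. The actual input is a superposition of unit steps with respect to the signed measure $dw_i$. The variation of the resulting estimate is therefore at most $\int|dw_i|\le\sum_jP_{ij}V_j$.

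Adding the three bounds yields
$$V_i\le\sum_{j\ne r}P_{ij}V_j+C+C\varepsilon V_i,\qquad i\ne r.$$
Since $r$ is a root, the matrix $P'=(P_{ij})_{i,j\ne r}$ has spectral radius below $1$, and $(I-P')^{-1}\ge0$. It follows that $\max_iV_i\le C(1+\varepsilon\max_iV_i)$. For small $\varepsilon$, this bounds every $N_i$ by a constant independent of $t'$. ∎

The coloring arises from the following combinatorial lemma. For $F,U\subset\mathcal R$, define
$$F*U=(U\setminus F)\cup\bigcup_{i\in U\cap F}\mathcal N_i .$$
This operation traces information backward in time. If the UAVs in $F$ have just transmitted, the current estimates in $U$ depend on the previous estimates in $F*U$.

**Lemma 3.** Suppose there is no leader. Let $F_l,U_l,W_l\subset\mathcal R$, $l\in\mathbb Z$, have a common period $p$, with $\bigcup_lF_l=\mathcal R$. Assume that, for every $l$, the sets $U_l,W_l$ are nonempty and disjoint, and
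$$U_{l-1}=F_l*U_l,\qquad W_{l-1}=F_l*W_l.$$
Then $\mathcal D$ is colorable.

*Proof.* Mark the pair $(i,l)$ with $+$ if $i\in F_l\cap U_l$, and with $-$ if $i\in F_l\cap W_l$. Suppose $i\in U_l$, and let $l'\le l$ be the last index with $i\in F_{l'}$. Then $i\in U_{l'}$, so $(i,l')$ is marked $+$ and $\mathcal N_i\subset U_{l'-1}$. The same holds for $W$ and $-$. By strong connectivity, every root carries marks of both signs.

Let $\chi_i(l)$ be the sign of the last mark of $i$ at or before $l$. It is $+$ when $i\in U_l$ and $-$ when $i\in W_l$. Consequently,
$$\chi_i(l)\ne\chi_i(l-1)\quad\Longrightarrow\quad\chi_j(l-1)=\chi_i(l)\ \text{ for all }j\in\mathcal N_i. \tag{8}$$
List the indices at which $\chi_i$ switches in increasing order as $l_i^m$, $m\in\mathbb Z$, with even $m$ for the switches to $+$. Let $\mu_i$ be the number of switches per period.

For $j\in\mathcal N_i$, define $g(m)$ by
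$$l_j^{g(m)}<l_i^m\le l_j^{g(m)+1}. \tag{9}$$
The map $g$ is nondecreasing, and (8) gives $g(m)\equiv m\pmod 2$. Thus $g$ is strictly increasing. Since $g(m+\mu_i)=g(m)+\mu_j$, we obtain $\mu_j\ge\mu_i$. By strong connectivity, all $\mu_i$ have the same value $\mu$. This forces $g(m)=m+m_{ij}$ for an even integer $m_{ij}$.

The sequence $m\mapsto\mu l_i^m/p-m$ has period $\mu$. Let $\phi_i$ be its mean. Multiplying (9) by $\mu/p$, subtracting $m$, and averaging over a period gives
$$\phi_j+m_{ij}<\phi_i\le\phi_j+m_{ij}+1,$$
which is (1). ∎

To apply Lemma 3, divide the root events after $t_0$ into *bursts* by cutting at every gap of length at least $\tau=\tau_0/n$. Among any $n+1$ events, two belong to the same UAV. By Lemma 1, a burst therefore has at most $n$ events and lasts at most $\tau_0$.

Let $\theta_0<\theta_1<\cdots$ be the end times of the bursts, and let $F_l$ be the set of roots that transmit in burst $l$. We call $K_0+1$ consecutive bursts a *round*. By Lemma 2, every root transmits in every round. Put $K=1+3^n(K_0+1)$.

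**Lemma 4.** Suppose there is no leader, $\varepsilon$ is small, and burst $m+K$ exists. On the root coordinates, $\Phi(\theta_{m+K},\theta_m)$ multiplies the spread by at most $1-\kappa$, where
$$\kappa=c\,\mathrm e^{-(\theta_{m+K}-\theta_m)/2}.$$
If $\mathcal D$ is not colorable, one may take $\kappa=c$.

*Proof.* Write $\Phi_l=\Phi(\theta_l,\theta_{l-1})$. Since $\mathrm e^{G\sigma}\ge\mathrm e^{-\sigma/2}I$ entrywise, we have
$$\Phi_l\ge\mathrm e^{-\tau_0/2}J_l\,\mathrm e^{G\sigma_l}.$$
Here $J_l$ resets the estimates in $F_l$, and $\sigma_l\in[\tau,\theta_l-\theta_{l-1}]$ is the gap before burst $l$.

The $(\hat x_j,\hat x_j)$ and $(\hat z_j,\hat x_j)$ entries of $\mathrm e^{G\sigma}$ are $(1+\mathrm e^{-\sigma})/2$ and $(1-\mathrm e^{-\sigma})/2$. For $j\in\mathcal N_i$, the $(x_i,\hat x_j)$ and $(z_i,\hat x_j)$ entries are positive at $\sigma=\tau$. They keep at least half of that value for all $\sigma\ge\tau$, because $\mathrm e^{G\sigma}=\mathrm e^{G\tau}\mathrm e^{G(\sigma-\tau)}$. Hence $\Phi_l$ has three properties, for a constant $c_0>0$:

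1. Every row has an entry of at least $c_0$ in some column $\hat x_j$.
2. Row $\hat x_i$ has an entry of at least $c_0$ in column $\hat x_j$ for every $j\in F_l*\{i\}$.
3. Row $x_i$, and also row $\hat x_i$ if $i\in F_l$, has an entry of at least $c_0\mathrm e^{-(\theta_l-\theta_{l-1})/2}$ in column $x_i$.

We bound entries of $\Phi_{m+K}\cdots\Phi_{m+1}$ from below by following paths of indices from left to right. Fix a root $r$. From any row, the first factor leads to some $\hat x_i$ by property 1. Using property 2, stay at $\hat x_i$ until $i\in F_l$, and then move to a neighbor closer to $r$. The path reaches $\hat x_r$ within $n-1$ rounds. Within one more round it can pass to $x_r$ and remain there, by property 3. Every entry of column $x_r$ is therefore at least $c_0^K\mathrm e^{-(\theta_{m+K}-\theta_m)/2}$, and (F1) proves the first claim.

Now let $\mathcal D$ be non-colorable, and take two rows. The first factor leads from them to some $\hat x_i$ and $\hat x_{i'}$. Set $U_{m+K-1}=\{i\}$ and $W_{m+K-1}=\{i'\}$, and continue down to index $m$ by the recursion of Lemma 3. All these sets are nonempty.

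Suppose $U_l\cap W_l=\emptyset$ for every $l$. There are only $3^n$ ordered pairs of disjoint sets of nodes, so the same pair occurs at two of the indices $m+q(K_0+1)$, $0\le q\le3^n$. The segment between them contains a round. Repeating it periodically and applying Lemma 3 gives a coloring, a contradiction.

The sets therefore meet at some index. Since every $\mathcal N_i$ is nonempty, they also meet at index $m$. For $j\in U_m\cap W_m$, property 2 shows that both rows have an entry of at least $c_0^K$ in column $\hat x_j$. Apply (F1). ∎

We can now state the classification.

**Theorem 1.** Consider (2) under Assumptions 1–3. Then $\nu(0)=\Gamma(0)=0$. Moreover, there are $\varepsilon_0,c,C>0$, depending only on $\mathcal D$ and $a/b^2$, such that the following hold.

(i) If $\mathcal D$ has a leader and $0<\varepsilon\le\varepsilon_0$, then
$$c\varepsilon\le\nu(\varepsilon)\le C\varepsilon,\qquad\Gamma(\varepsilon)=\varepsilon.$$

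(ii) If $\mathcal D$ has no leader and is colorable, and $0<\varepsilon\le\varepsilon_0$, then
$$\frac{c}{\ln(1/\varepsilon)}\le\nu(\varepsilon)\le\frac{C}{\ln(1/\varepsilon)},\qquad \frac{c\,\varepsilon}{\ln(1/\varepsilon)}\le\Gamma(\varepsilon)\le\frac{C\varepsilon}{\ln(1/\varepsilon)}.$$

(iii) If $\mathcal D$ is not colorable and $0\le\varepsilon\le\varepsilon_0$, then every solution satisfies, for all $t\ge0$,
$$N(t)\le C(1+\sqrt{\Delta_0}),\qquad \|X(t)\|_\infty\le\|X(0)\|_\infty+C\varepsilon(1+\sqrt{\Delta_0}).$$

*Proof.* *Step 1: Networks with a leader.* For the leader $r$, we have $u_r=f_r$. By (4), $|\dot e_r|\le\varepsilon$, so its events are at least $1/\varepsilon$ apart, and it has none if $\varepsilon=0$. Applying Lemma 2 between these events gives $N(t)\le N(t_0)+C(1+\varepsilon t)$. Also $\limsup|\dot x_r|\le\varepsilon$, and the spread is bounded, so $\Gamma(\varepsilon)\le\varepsilon$.

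Conversely, take $f_r\equiv\varepsilon>0$. Then $\dot x_r\to\varepsilon$. At time $\sigma$ after a reset, $|e_r|=\varepsilon(\sigma-1+\mathrm e^{-\sigma})$, so the leader's events are at most $1+1/\varepsilon$ apart. This proves (i).

*Step 2: Upper bounds without a leader.* Let $Q=Q(t)$ be the number of integers $q\ge1$ such that burst $qK$ exists and $\theta_{qK}\le t$. There are at most $C(1+Q)$ root events in $(t_0,t]$. By Lemmas 1 and 2,
$$N(t)\le C\big(1+\sqrt{\Delta_0}+Q(t)\big). \tag{10}$$
By (7) and (F1),
$$\|X(t)\|_\infty\le\|X(0)\|_\infty+C\varepsilon\,(N(t)+1). \tag{11}$$

Let $D_q$ be the spread of the root coordinates at $\theta_{qK}$. For $1\le q\le Q$, Lemma 4 and (7) give
$$D_q\le(1-\kappa_q)D_{q-1}+C\varepsilon,$$
where $\kappa_q$ is the value of $\kappa$ for $m=(q-1)K$. Just before the first root event after $\theta_{(q-1)K}$, the root spread is at least $1$. Hence (7) gives $D_{q-1}\ge1-C\varepsilon\ge\frac12$. Summing over $q$ and using $D_0\le C$, we obtain
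$$\sum_{q=1}^{Q}\kappa_q\le C(1+\varepsilon Q). \tag{12}$$

If $\mathcal D$ is not colorable, it has no leader and $\kappa_q=c$. For small $\varepsilon$, (12) gives $Q\le C$. Together with (10) and (11), this proves (iii).

If $\mathcal D$ is colorable, then $\kappa_q=c\,\mathrm e^{-T_q/2}$ with $T_q=\theta_{qK}-\theta_{(q-1)K}$ and $\sum_qT_q\le t$. For $Q\ge1$, Jensen's inequality and (12) yield
$$\mathrm e^{-t/(2Q)}\le C(1/Q+\varepsilon).$$
Either $Q(t)$ is bounded, or $1/Q(t)\to0$. In both cases,
$$\limsup_{t\to\infty}\frac{Q(t)}t\le\frac1{2\ln(1/(C\varepsilon))}$$
for small $\varepsilon>0$, and the limit is $0$ for $\varepsilon=0$. Now (10) and (11) give the upper bounds in (ii). We have also shown $\nu(0)=\Gamma(0)=0$ in all three cases.

*Step 3: Lower bounds in (ii).* We construct a motion of the roots and then read off the disturbance that produces it. Add a constant to the coloring so that no $\phi_i$ is an integer. For $i\in\mathcal R$ and $j\in\mathcal N_i$, let $\vartheta_{ij}\in(0,1]$ be congruent to $\phi_i-\phi_j$ modulo $2$. Let $\vartheta>0$ be the smallest of the $\vartheta_{ij}$ and the fractional parts of the $\phi_i$. For small $\delta>0$, and with $\lambda$ from (6), put
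$$T=\frac{\ln(1/\delta)}{\lambda\vartheta},\qquad\psi_i(t)=\tfrac12(-1)^{\lfloor t/T-\phi_i\rfloor}.$$
The events of root $i$ will be the jumps of $\psi_i$. They cut $[0,\infty)$ into intervals of length at least $\vartheta T\ge1$.

Fix such an interval $[t',t'')$, and let $\pm$ denote the sign of the jump at $t''$. For $j\in\mathcal N_i$, set $t_j=\max\{t',t''-\vartheta_{ij}T\}$. By (1), $\psi_j-\psi_i$ equals $0$ on $[t',t_j)$ and $\pm1$ on $[t_j,t'')$. Thus
$$y(t)=\sum_jP_{ij}S_i(t-t_j)$$
starts from rest at $t'$, is nondecreasing, stays below $1$, and satisfies
$$\pm(\ddot y+\dot y+k_iy)=k_i\sum_jP_{ij}(\psi_j-\psi_i)\quad\text{on }[t',t''). \tag{13}$$
Since $t''-t_j\ge\vartheta T$, (6) shows that $1-y(t'')$ and $\dot y(t'')$ are at most $C\delta$.

Let $\zeta=\max\{0,t-t''+1\}$, $\delta_+=\delta$, and $\delta_-=0$. Define
$$E=y+(1-y(t''))\zeta^2-\delta_\pm\zeta^2(1-\zeta).$$
Then $E$ starts from rest at $t'$, $|E|<1$ on $[t',t'')$, and $E(t'')=1$. The function $E-y$ and its first two derivatives are $O(\delta)$. The final slope is
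$$\dot E(t'')=v+\delta_\pm,\qquad v=\dot y(t'')+2(1-y(t''))\in(0,C\delta].$$
For a given $i$, the number $v$ is the same on all intervals except possibly the first.

Now set
$$\hat x_i(t)=\psi_i(t)+\sum_{0<t''\le t}\pm(v+\delta_\pm)\big(1-\mathrm e^{-(t-t'')}\big),\qquad x_i=\hat x_i\pm E.$$
The sum runs over the past jumps of $\psi_i$, each with its own sign and its own $v$. The second formula uses the current interval.

At each $t''$, the jumps of $\hat x_i$ and $\dot{\hat x}_i$ are $\pm E(t'')$ and $\pm\dot E(t'')$. Hence $x_i$ is continuously differentiable, and $\hat x_i$ obeys the estimator equation, the reset rule, and the trigger rule. In the sum, the terms $\pm v$ alternate, while $\delta$ is added once in every period $2T$. Therefore, uniformly in $t$,
$$\hat x_i(t)=\psi_i(t)+\frac{\delta t}{2T}+O(\delta). \tag{14}$$

The disturbance required by (3) is
$$f_i=\pm(\ddot E+\dot E+k_iE)+k_i(\hat x_i-w_i).$$
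By (13) and (14), the square waves cancel, and so does the common term $\delta t/(2T)$. Thus $|f_i|\le C\delta$. Choose $\delta=\varepsilon/C$, and let the remaining UAVs run without disturbance. Each root transmits once every $T$ time units and drifts at the rate $\delta/(2T)$. Hence $\nu(\varepsilon)\ge1/T$ and $\Gamma(\varepsilon)\ge\delta/(2T)$, which completes the proof. ∎

*Remark 3.* With continuous communication, $\hat x_i=x_i$. Equal initial states and $f_i\equiv\varepsilon$ then give $\dot x_i\to\varepsilon$ on every digraph. With ETC and no leader, (7) shows that the disturbance accumulates per event instead of per unit of time. This accounts for the smaller drift in (ii) and (iii).

**Corollary 1.** On any network satisfying Assumptions 1–3, let one root $r$ add the term $a\ell(\hat\gamma_r-\gamma_r)$ to its controller, where $\ell>0$ and $4a(d_r+\ell)\le b^2$. Then the conclusion of Theorem 1(iii) holds, with constants that also depend on $\ell$.

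*Proof.* The new term is a loop of weight $\ell$ at $r$, and (1) fails for $i=j=r$. ∎

The added term needs no new link, since UAV $r$ already computes $\hat\gamma_r$ to evaluate its trigger. Without such a modification, it can be hard to tell cases (ii) and (iii) apart.

**Proposition 1.** Colorability of a strongly connected digraph with unit weights and no loops is NP-complete.

*Proof.* Condition (1) depends only on the parities of the integers $\lfloor\phi_i\rfloor$ and on the order, with ties, of the fractional parts. The problem is therefore in NP.

We reduce from Betweenness, which is NP-complete [19]. An instance is a finite set $Z$ with a list of triples $(i,j,l)$ of distinct elements. The question is whether some linear order of $Z$ puts $j$ between $i$ and $l$ in every triple.

Give each node $v$ a twin $\bar v$, and let the two hear each other. This forces $\phi_{\bar v}\equiv\phi_v+1\pmod2$. Write $v\prec w$ for the two edges "$w$ hears $v$" and "$\bar v$ hears $w$". Together, they express exactly that $\phi_w-\phi_v\in(0,1)+2\mathbb Z$.

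Take the nodes of $Z$ and a node $o$, and impose $o\prec i$ for all $i\in Z$. For each triple, add nodes $v,v'$ with
$$i\prec v,\quad v\prec j,\quad v\prec l,\qquad l\prec v',\quad v'\prec i,\quad v'\prec j.$$
The resulting digraph is connected and each edge lies on a directed cycle, so it is strongly connected.

Normalize $\phi_o=0$ and take all values in $[0,2)$. The values on $Z$ then lie in $(0,1)$. The constraints on $v$ hold exactly when
$$\phi_i<\phi_v<\min\{\phi_j,\phi_l\}\quad\text{or}\quad\max\{\phi_j,\phi_l\}<\phi_v-1<\phi_i.$$
Thus $\phi_v$ can be chosen exactly when $\phi_i$ is the strict minimum or the strict maximum of the triple. The node $v'$ imposes the same condition on $\phi_l$. Both hold exactly when $\phi_j$ lies strictly between $\phi_i$ and $\phi_l$. Any remaining ties can be broken arbitrarily, so a coloring exists if and only if the required order does. ∎

## V. ILLUSTRATIVE EXAMPLES

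The examples below are analytical. Assumptions 1–3 are in force, except that Assumption 3 is dropped in Proposition 2.

*Bidirectional networks.* A two-way link forces $\phi_i-\phi_j$ to be an odd integer. A connected bidirectional network with $n\ge2$ is therefore in case (ii) if it is bipartite, and in case (iii) otherwise. A two-way ring of five UAVs falls silent under every sufficiently small disturbance. A ring of six can be kept transmitting forever by an arbitrarily small one.

*One-way rings.* Let UAV $i$ hear UAV $i-1$ modulo $n$, with $n\ge2$. Then $\phi_i=2i/n$ satisfies (1), so every one-way ring is in case (ii). The gains $a=3.75$, $b=4.82$ used in [1] give $b^2/(4a)>1.5$. With these gains and unit weights, Corollary 1 applies with $\ell=\frac12$.

*Silence without two-way links.* Let UAV $i$ hear $i+1$, $i+2$, and $i+4$ modulo $7$. A coloring would give nodes $1,2,4$ representatives in $[\phi_7-1,\phi_7)$. Since $1$ hears $2$, $2$ hears $4$, and $4$ hears $1$, it would follow that $\phi_1>\phi_2>\phi_4>\phi_1$. This network is in case (iii).

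The last example shows that the constant $4$ in Assumption 3 cannot be lowered.

**Proposition 2.** Let two UAVs hear each other with unit weights, and let $2a\le b^2<4a$. Then $\nu(0)>0$.

*Proof.* Here $k_1=k_2=k\in(\frac14,\frac12]$. We seek a periodic solution with $f=0$ and $x_2=-x_1$. Solutions scale with the threshold, so any positive threshold will do.

Start from $x_1(0)=-1$ and $\dot x_1(0)=-v$, where $0\le v\le4$. Until the first event, $w_1=-\hat x_1=1+v(1-\mathrm e^{-t})\ge1$. The difference $y=w_1-x_1$ solves $\ddot y+\dot y+ky=0$. With $\omega=\sqrt{k-1/4}$,
$$y(t)=2\mathrm e^{-t/2}\Big(\cos\omega t+\big(v+\tfrac12\big)\frac{\sin\omega t}{\omega}\Big)\le2+\frac{4v}{\mathrm e}.$$
Since $y$ changes sign, $x_1$ reaches $1$ at a first time $T(v)$. Before that time, $\ddot x_1+\dot x_1=ky>0$. Thus $\mathrm e^t\dot x_1$ and $-e_1$ are strictly increasing on $[0,T(v)]$. In particular, $g(v)=\dot x_1(T(v))$ is positive, so $T$ and $g$ are continuous.

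Moreover, $g(v)\le k\sup y\le1+2v/\mathrm e$, which gives $g(4)<4$. As $g(0)>0$, there is a $v$ with $g(v)=v$. Choose the threshold to be the value of $|e_1|$ just before $T(v)$. Both UAVs then have their first event at $T(v)$, and the state after it is the negative of the initial state. The motion repeats forever. ∎

## VI. CONCLUSION

For a constant threshold and gains with $b^2\ge4ad_{\max}$, we determined the orders of the worst-case transmission rate and schedule drift of the algorithm of [1] under small disturbances, on every fixed digraph with a directed spanning tree. The fleet falls silent under all sufficiently small disturbances exactly when its root component has no strong circular 2-coloring.

Several questions are not settled here. The value of $\varepsilon_0$ given by the proof is very conservative, and its true dependence on $n$ would matter in practice. The leading constants in case (ii) are not identified. In that case, with no disturbance, we proved that the transmission rate is zero but not that the number of events is finite. An extension to the switching networks of [2] also remains open.
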